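# A Short Proof of the Memory Hierarchy for Learning Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that can remember more ought to be able to learn more. Freivalds, Kinber, and Smith proved this for machines that learn recursive functions in the limit with a bounded number of bits of long-term memory. Their proof uses self-describing functions, the mutual recursion theorem, and estimates on an inverse of the memory bound. We give a proof that needs none of these. The functions to be learned are eventually constant, the learner remembers one number, and the lower bound is a single count. The conclusion is also stronger. For every nondecreasing recursive $g$, some class can be learned with $g(n)$ bits and requires at least $\min(g(n),n)-1$ bits at every input size $n$.

Categories and Subject Descriptors: F.1.3 [**Computation by Abstract Devices**]: Complexity Classes—*complexity hierarchies*; I.2.6 [**Artificial Intelligence**]: Learning—*induction*

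General Terms: Theory

Additional Key Words and Phrases: inductive inference, long-term memory, pigeonhole principle

## 1. *Introduction*

A learning algorithm that cannot reread its data must decide what to keep as the data go by. Freivalds et al. [1995] made the cost of this decision precise by counting the bits that a learner carries from one example to the next. Their central result, Theorem 5.3 of that paper, is a hierarchy. Under mild conditions on an at most linear bound $g$, some class of functions can be learned with memory $g$, but not with any memory bound that is $o(g)$.

The purpose of this paper is to prove that theorem simply. We show the learner a run of zeros, then a number $a$, and then a number $x$ repeated forever. The zeros only take up room in the input, so that $a$ fits within the memory allowance when it arrives. They need not be counted, because $x$ tells how many there were. The number $x$ also carries one unpredictable bit. A learner therefore cannot settle on its answer before it sees $x$, and it must remember $a$ until then.

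We first recall the model and the earlier work. The proof itself consists of Proposition 4.1, Theorem 5.1, and Corollary 5.2.

## 2. *The Gold Model*

We use the notion of learning due to Gold [1967], in the form studied by Blum and Blum [1975]. Natural numbers name the programs of a fixed acceptable programming system. An *inductive inference machine* (IIM) is an algorithm that reads the values $f(0),f(1),\ldots$ of a recursive function and from time to time outputs a program, called a *conjecture*. As in the original hierarchy theorem, the values arrive in this order.

The machine *converges* to $p$ if its sequence of conjectures is finite and ends in $p$, or is infinite and eventually equal to $p$. It *identifies* $f$ if, on input $f$, it converges to a program for $f$. In particular, a machine may announce its answer and then stay silent forever. A lower bound must allow for this, since an answer that has been announced need not be remembered.

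## 3. *Limited Memory Learning*

Many models restrict the kind of object that a learner may keep. The iterative learners of Wiehagen [1976] keep their last conjecture, and those of Lange and Zeugmann [1996] may also keep a bounded number of examples. Carlucci et al. [2007] and Kötzing and Seidel [2020] consider learners whose memory is a state. Freivalds et al. [1995] instead bound the number of bits kept, as a function of the amount of input read. Kinber and Stephan [1995] studied limited long-term memory for languages, and Ambainis [1995] proved a trade-off between long- and short-term memory. More recently, Kleinberg et al. [2026] and Flammarion et al. [2026] have examined language generation with bounded memory, the latter obtaining lower bounds from one-way communication complexity.

The only proof of the hierarchy theorem known to us is the original one. It uses functions whose sequence of values has the form $0^m1\alpha\beta ij0^\infty$. A lexicographic comparison of the binary strings $\alpha$ and $\beta$ tells which of $i$ and $j$ is a program for the function itself. The mutual recursion theorem is needed to produce such functions. The length $m$ is taken from a pseudo-inverse of $g$, and a separate estimate controls how much $g$ grows while $\alpha$ and $\beta$ are read.

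We keep two ideas from that proof: padding with zeros, and counting memory contents. We also borrow from the proof of Theorem 5.1 of the same paper, which treats linear memory without a recursion theorem and forces a conjecture after two fragments have been confused. Our Proposition 4.1 combines this device with the familiar way of distinguishing the states of an automaton [Nerode 1958]. Our contribution is a class of functions for which that elementary argument gives the whole hierarchy.

The model is that of Freivalds et al. [1995]. Values are written in binary, separated by delimiters, and cannot be reread. The *size* of the input read so far is its number of binary digits, so the values 0 and 1 each have size one. An IIM has two memories.

- The *short-term memory* is an unlimited work space, which can hold the value being read. It is erased whenever the machine makes a conjecture or starts on a new value.
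- The *long-term memory* is a binary string. It holds everything that survives these erasures, including the control state and any earlier conjectures that the machine wishes to consult.

Thus, when an IIM starts on a new value, all its later conjectures are determined by its long-term memory and the unread input.

We write $U\subseteq EX(M):g$ if $M$ identifies every $f\in U$ and, on each such $f$, holds at most $g(n)$ bits of long-term memory whenever the input read has size $n$. We write $U\in EX:g$ if this holds for some IIM $M$.

A function will be written as its sequence of values, with exponents denoting repetition. A finite sequence of values is a *fragment*. For example, $0^3\,5\,6^\infty$ is the function with values $0,0,0,5,6,6,\ldots$, and its initial fragment $0^3\,5$ has size 6. The memory that a fragment *leaves* is the long-term memory of the machine at the moment when, having read that fragment, it starts on the next value.

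## 4. *Preliminary Results*

We need only one observation. If the input can still continue in two ways, then the learner must remember how it began.

PROPOSITION 4.1. *Let $S$ be a set of $2^k$ fragments, all with the same number of values, and let $\tau_0\ne\tau_1$ be infinite sequences. Suppose that $M$ identifies $\sigma\tau_0$ and $\sigma\tau_1$ for every $\sigma\in S$. Then some member of $S$ leaves $M$ with at least $k$ bits of long-term memory.*

PROOF. Let $\sigma\in S$. Since $\sigma\tau_0\neq\sigma\tau_1$, the outputs of $M$ on these two functions differ. Hence $M$ reads beyond $\sigma$, and for some $i$ it makes a conjecture on $\sigma\tau_i$ after starting on $\tau_i$.

Suppose that another fragment $\sigma'\in S$ leaves the same memory as $\sigma$. Then $M$ makes the same nonempty sequence of conjectures while reading $\tau_i$, whether $\tau_i$ follows $\sigma$ or $\sigma'$. So it converges to the same program on the distinct functions $\sigma\tau_i$ and $\sigma'\tau_i$, a contradiction.

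The members of $S$ therefore leave $2^k$ different memories. Only $2^k-1$ binary strings have fewer than $k$ bits. □

## 5. *Bounds on Long-Term Memory*

We now apply the proposition to the functions described in the introduction.

THEOREM 5.1. *For every nondecreasing recursive function $g$, there is a class $U_g$ of eventually constant functions such that*

(1) *$U_g\in EX:g$, and*

(2) *if $U_g\subseteq EX(M):b$ for an IIM $M$ and a function $b$, then $b(n)\ge\min(g(n),n)-1$ for every $n$.*

PROOF. Let $U_g$ consist of all functions

$$0^m\,a\,x^\infty$$

such that $m\ge0$, $x\in\{2m,2m+1\}$, and $a$ is a positive integer whose number $k$ of binary digits satisfies $k\le g(m+k)$.

For (1), the learner keeps a single number $r$ in long-term memory. Initially $r=0$, which is stored as the empty string. It reads each value $v$ into short-term memory and applies the following rule.

> If $r=0$, set $r:=v$. Otherwise, output a program for $0^{\lfloor v/2\rfloor}\,r\,v^\infty$.

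The program is obtained by inserting $r$ and $v$ into a fixed program text. The same rule is used for every value, so nothing besides $r$ has to be retained. On $0^m a x^\infty\in U_g$, the learner stores $a$ and then outputs one correct program over and over. Its long-term memory is empty until $a$ has been read. From then on the input has size $n\ge m+k$, and the memory holds $k\le g(m+k)\le g(n)$ bits.

For (2), fix $n$ and put $k=\min(g(n),n)$ and $m=n-k$. We may assume $k\ge1$. Let $S$ consist of the $2^{k-1}$ fragments $0^m a$ with $2^{k-1}\le a<2^k$. Each has size $n$. Since $k\le g(n)=g(m+k)$, each gives a member of $U_g$ when followed by $(2m)^\infty$ or by $(2m+1)^\infty$. By Proposition 4.1, $b(n)\ge k-1$. □

The hierarchy follows at once. Call $g$ *almost surjective* if its range contains all but finitely many natural numbers. The next statement is Theorem 5.3 of Freivalds et al. [1995], with "infinitely many $n$" improved to "all but finitely many $n$."

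COROLLARY 5.2 (HIERARCHY THEOREM). *Let $g$ and $h$ be recursive functions, with $g$ nondecreasing and almost surjective, $g=O(n)$, and $h=o(g)$. Then some class $U$ of recursive functions belongs to $EX:g$ but not to $EX:h$. Moreover, whenever $U\subseteq EX(M):b$, we have $b(n)>h(n)$ for all but finitely many $n$.*

PROOF. Take $U=U_g$, which is in $EX:g$. Choose $C\ge1$ with $g(n)\le Cn$ for all large $n$. If $U\subseteq EX(M):b$, then for all large $n$,

$$b(n)\ \ge\ \min(g(n),n)-1\ \ge\ \frac{g(n)}{C}-1\ >\ h(n),$$

where the last step holds because $g(n)\to\infty$ and $h=o(g)$. In particular $b$ cannot be $h$, so $U\notin EX:h$. □

This completes the proof of the hierarchy theorem. Almost surjectivity was used only to know that $g$ is unbounded. Theorem 5.1 also separates much closer bounds: if $h(n)\le\min(g(n),n)-2$ for even one $n$, then $U_g\notin EX:h$.

The corollary does not depend on the fine points of the accounting.

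- If delimiters count toward the input size, replace $g(m+k)$ by $g(2m+k+1)$ in the definition of $U_g$. For large $n$, take the largest $k\le\min(g(n),n-1)$ for which $n-k-1$ is even, and put $m=(n-k-1)/2$. The same argument gives $b(n)\ge k-1\ge\min(g(n),n)-3$.
- If a memory cell holds one of $s\ge2$ symbols, the count gives $s^{b(n)+1}>2^{k-1}$.
- If the learner is charged a further $c$ bits for its finite control, using $\max(g-c,0)$ in place of $g$ pays the charge wherever $g(n)\ge c$.

In each case $b(n)$ is eventually at least a fixed positive multiple of $g(n)$, and so exceeds $h(n)$.

Our learner reads large values into short-term memory, as the model permits. Freivalds et al. [1995] also mention a stricter model, in which short-term memory is erased at every input bit, and leave open which of their results survive there. The following supplement, which is not needed above, shows that the hierarchy theorem survives in its original form.

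THEOREM 5.3. *Let $g$ and $h$ be as in Corollary 5.2. There is a class $V\in EX:g$ of $\{0,1\}$-valued functions of finite support such that $V\subseteq EX(M):b$ implies $b(n)>h(n)$ for infinitely many $n$. This remains true if short-term memory is erased at every input bit.*

PROOF. For $k\ge1$, let $m_k$ be the least $m$ with $g(m)\ge2k+2$. Let $V$ consist of the functions

$$0^{m_k}\,1^k\,0\,\beta\,0^\infty\qquad\bigl(k\ge1,\ \beta\in\{0,1\}^{k+1}\bigr).$$

The learner skips the initial zeros. It then appends each value to its long-term memory until the stored string has the form $1^k0\beta$ with $\beta\in\{0,1\}^{k+1}$. At that point it computes $m_k$, outputs a program for the function, and ignores all further input. Its memory is empty during the initial zeros and never exceeds $2k+2\le g(m_k)$ bits. Each step uses only the stored string and the current bit, so $V\in EX:g$ in both models.

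Suppose that $V\subseteq EX(M):b$. The proof of Proposition 4.1 is valid in both models. Apply it to the fragments $0^{m_k}1^k0\alpha$ with $\alpha\in\{0,1\}^k$, followed by $0^\infty$ or by $1\,0^\infty$. This gives $b(n_k)\ge k$, where $n_k=m_k+2k+1$.

Since $g$ is nondecreasing and almost surjective, $g(t+1)\le g(t)+1$ for all large $t$. Also $m_k\to\infty$. Hence, for large $k$,

$$g(n_k)\le g(m_k-1)+2k+2\le4k+3.$$

As $h=o(g)$, it follows that $h(n_k)<k\le b(n_k)$ for all large $k$. □

## 6. *Conclusions*

The long-term memory hierarchy does not require self-reference. It is witnessed by eventually constant functions and by one learner, the same for every bound, that stores a single input value. At every input size $n$ with $g(n)\le n$, that learner's memory allowance is within one bit of what any learner for the class needs. With a slightly longer argument, the hierarchy also holds for binary-valued functions and for machines that lose their short-term memory after every bit.

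Like the original theorem, these results concern values presented in their natural order. Our learners depend on that order, and we have not addressed the memory needed when an adversary chooses it.
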